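# Nested Monoidal Cut Strengthening and a Normal Form for Continuous Piecewise Linear Minimal Gomory–Johnson Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a two-term disjunction, the monoidal cuts of Balas and Jeroslow are mixed-integer rounding cuts. This article gives a counterpart of this equivalence for disjunctions with many terms. We arrange the terms as the leaves of a binary tree and strengthen each branching separately. For trees of split disjunctions, the resulting functions are exactly the continuous piecewise linear minimal valid functions of Gomory and Johnson, for any number of rows and arbitrary real data. Moreover, a minimal valid pair of their mixed-integer model has this form if and only if its cuts come from disjunctions with a bounded number of terms. We also show that nesting cannot be dispensed with. Finally, for bounded disjunctive sets, such as complementarity constraints with bounds, the same formula reproduces every continuous piecewise linear subadditive valid function on any bounded set of columns.

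## 1 Introduction

Consider $n$ rows of a simplex tableau,

$$y=f+\sum_{\nu\in V}r^\nu x_\nu\in S,\qquad x\in\mathbb Z_+^I\times\mathbb R_+^J, \tag{1}$$

where $V=I\cup J$ is finite, $\emptyset\ne S\subseteq\mathbb R^n$, and $f\in\mathbb R^n\setminus S$. A pair of functions $\psi,\pi:\mathbb R^n\to\mathbb R$ is *valid* if the cut

$$\sum_{\nu\in I}\pi(r^\nu)\,x_\nu+\sum_{\nu\in J}\psi(r^\nu)\,x_\nu\ge1 \tag{2}$$

holds for all solutions of (1), whatever $I$, $J$, and the columns $r^\nu$ are. It is *minimal* if no other valid pair lies pointwise below it. The case $S=\mathbb Z^n$ is the model of Gomory and Johnson [20, 21].

If $S$ satisfies a disjunction $\bigvee_{j\in D}\bigl(a_j^\top(y-f)\ge1\bigr)$, then $\psi(r)=\pi(r)=\max_j a_j^\top r$ defines a valid pair. Given upper bounds $u_j>0$ for $1-a_j^\top(y-f)$ on $S$, the monoidal strengthening of Balas and Jeroslow [2] lowers $\pi(r)$ to

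$$\min\Bigl\{\max_{j\in D}\,(a_j^\top r+u_jm_j)\;:\;m\in\mathbb Z^D,\ \sum_{j\in D}m_j\ge0\Bigr\}. \tag{3}$$

Fischer and Pfetsch [18] proved that for $|D|=2$ these cuts are equivalent to generalized mixed-integer rounding (MIR) cuts, and they asked what happens for more terms. Rounding the given rows is then not enough. A three-term disjunction already yields the cut of Cook, Kannan, and Schrijver [13], which no finite number of MIR rounds produces.

In this article, we build a disjunction from a tree of two-term disjunctions and give each inner node its own integer parameter. Formula (3) is a special case. Our main result, Theorem 3.6, concerns $S=\mathbb Z^n$ and trees of splits. It states that every such tree yields a minimal pair with $\pi$ continuous and piecewise linear, and that every minimal pair of this kind arises from a tree. One branching gives the MIR function, and nesting gives the whole class. The theorem also shows that these are the only minimal pairs whose cuts can all be derived from disjunctions with boundedly many terms. Our trees may be exponentially large in the number of rows and pieces, and discontinuous functions are not covered.

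Gomory and Johnson characterized minimal functions by subadditivity and symmetry. This gives a test, but not a way to list them. Many families and constructions have since been found, such as the multi-step MIR functions of Kianfar and Fathi [23] and the sequential merge of Dey and Richard [15]; see the survey [7]. Another approach lifts the gauges of lattice-free sets, which gives explicit minimal functions for special sets; see Dey and Wolsey [16], Conforti et al. [12], and Averkov and Basu [1]. We borrow the use of additional integer coordinates from [12, 16]. Strengthening for many terms was studied by Balas and Qualizza [3] and by Kazachkov and Balas [22]. The latter found that (3) helps less as branch-and-bound trees grow. We know of no earlier construction that produces precisely the continuous piecewise linear minimal functions.

Each direction of the normal form has a close relative. Blair and Jeroslow [10] and Basu et al. [9] describe projections of rational mixed-integer sets by finitely many inequalities with nested roundings. For rational data this is near to our representation step, although it says nothing about minimality. Our proof of minimality rests on a min-max identity. Its induction follows the way in which Gläser and Pfetsch [19] shift right-hand sides in a branch-and-bound tree. For integer data, the identity is related to the symmetry of complete intersection semigroups; see Delorme [14] and Fischer and Shapiro [17].

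Section 2 introduces nested strengthening and proves its validity and minimality. Section 3 contains the main result. In Section 4 we show that strengthening without nesting can lose a factor of order $n$. Section 5 treats bounded sets $S$, including complementarity constraints with bounds.

## 2 Nested Monoidal Cut Strengthening

We write $\max d$ for the largest entry of a vector $d$, $\|\cdot\|$ for the maximum norm, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors, including strict ones, hold in every component.

Consider a finite rooted tree in which each inner node has a *plus child* and a *minus child*. Let $N$ be the set of inner nodes and $D$ the set of leaves. We call $U\in\mathbb R^{D\times N}$ a *tree matrix* if each column $v$ is

- nonnegative and not identically zero on the leaves of the plus subtree of $v$,
- nonpositive and not identically zero on the leaves of the minus subtree of $v$, and
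- zero on all other leaves.

Let $\gamma_j$ be the sum of the positive entries in row $j$. A single leaf has a matrix without columns and $\gamma=0$. For every other tree,

$$U=\begin{pmatrix}u^+&U^+&0\\-u^-&0&U^-\end{pmatrix},\qquad \gamma=\begin{pmatrix}\gamma^++u^+\\ \gamma^-\end{pmatrix}, \tag{4}$$

where $U^\pm$ and $\gamma^\pm$ belong to the two subtrees of the root and $u^\pm\ge0$ are nonzero. Define

$$\Phi(d):=\min_{m\in\mathbb Z^N}\max\,(d+Um),\qquad d\in\mathbb R^D.$$

For a matrix $A$ with rows $a_j^\top$, $j\in D$, the *nested monoidal pair* of $(A,U)$ is

$$\psi(r):=\max\,(Ar),\qquad \pi(r):=\Phi(Ar). \tag{5}$$

**Lemma 2.1.** *For every tree matrix $U$ there is a vector $p>0$ with $p^\top U=0$. Moreover, $\max\,(Um)>0$ for all $m\in\mathbb R^N\setminus\{0\}$.*

*Proof.* Both claims are trivial for a single leaf. Otherwise take $p^\pm$ for $U^\pm$ by induction and let $\alpha^\pm:=(p^\pm)^\top u^\pm>0$. Then $p=(\alpha^-p^+,\alpha^+p^-)$ satisfies $p^\top U=0$.

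Suppose that $Um\le0$, where $m=(\mu,m^+,m^-)$. Multiplying the two blocks of rows by $p^+$ and $p^-$ gives $\alpha^+\mu\le0$ and $-\alpha^-\mu\le0$. Hence $\mu=0$, and $m^\pm=0$ follows by induction. □

By compactness, $\max\,(Um)\ge\rho\|m\|$ for some $\rho>0$. Thus the minimum defining $\Phi$ is attained, and $\Phi(d)=\max d$ whenever $\|d\|\le\rho/2$. It is immediate from the definition that $\Phi$ is subadditive and nondecreasing, that $\Phi(d)\le\max d$, and that

$$\Phi(d+Um+s\mathbf 1)=\Phi(d)+s\qquad\forall\,m\in\mathbb Z^N,\ s\in\mathbb R.$$

The tree structure gives $\Phi$ one further property.

**Theorem 2.2.** *Let $U$ be a tree matrix. For every $b\in\mathbb R^D$, exactly one of the systems $Um\le b$ and $Um'+\gamma>b$ has an integer solution. Consequently,*

$$\Phi(d)+\Phi(-\gamma-d)=0\qquad\forall\,d\in\mathbb R^D. \tag{6}$$

*Proof.* Suppose that $m$ and $m'$ solve the two systems. Walk down from the root, taking the plus child of $v$ if $m_v\ge m'_v+1$ and the minus child if $m_v\le m'_v$. At the leaf $j$ that is reached, $(Um)_j\ge(Um')_j+\gamma_j>b_j$, a contradiction.

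We show by induction that one of the systems is solvable. For a single leaf, they read $0\le b$ and $0>b$. Otherwise use (4), write $b=(b^+,b^-)$, and let $M$ be the set of $\mu\in\mathbb Z$ for which

$$U^+m^+\le b^+-\mu u^+$$

has an integer solution. Multiplication by $p^+$ shows that $M$ is bounded above. For $\mu\notin M$, induction gives an integer solution of $U^+m^++\gamma^+>b^+-\mu u^+$, and multiplication by $p^+$ bounds such $\mu$ from below. Hence $M$ is nonempty and has a largest element $\mu^*$.

If $U^-m^-\le b^-+\mu^*u^-$ has an integer solution, then so does $Um\le b$. Otherwise, induction applied to both subtrees gives integer vectors with

$$U^+m^++\gamma^+>b^+-(\mu^*+1)u^+,\qquad U^-m^-+\gamma^->b^-+\mu^*u^-.$$

By (4), the vector $m'=(\mu^*,m^+,m^-)$ satisfies $Um'+\gamma>b$.

To obtain (6), let $s\in\mathbb R$ and $b=s\mathbf 1-d$. The first system is solvable if and only if $\Phi(d)\le s$. The second is unsolvable if and only if $\Phi(-\gamma-d)\ge-s$. Since these conditions agree for every $s$, (6) follows. □

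We now attach disjunctions to the tree. A *branching* for $S$ is a pair of affine functions $g^+,g^-$ with

$$\lfloor g^+(y)\rfloor+\lfloor g^-(y)\rfloor\ge-1\qquad\forall\,y\in S.$$

It implies the disjunction $g^+(y)\ge0\vee g^-(y)\ge0$. It is *tight* at $y$ if $g^+(y)+g^-(y)=-1$. There are two main examples.

- For $S=\mathbb Z^n$, the *split* $(c,\kappa)\in\mathbb Z^n\times\mathbb Z$ has $g^+(y)=c^\top y-\kappa-1$ and $g^-(y)=\kappa-c^\top y$. It is tight everywhere. We allow $c=0$.
- Any two-term disjunction with bounds becomes a branching once it is scaled so that $g^\pm\ge-1$ on $S$. For a complementarity constraint $y_1y_2=0$ with $0\le y_i\le u_i$, this gives $g^+=-y_1/u_1$ and $g^-=-y_2/u_2$. This branching is tight at $(u_1,0)$.

Assign a branching $(g_v^+,g_v^-)$ to each inner node $v$. For a leaf $j$ below $v$, let $g_{jv}$ be $g_v^+$ or $g_v^-$, according to the subtree that contains $j$. The tree is *certified* by vectors $a_j$ and multipliers $u_{jv}\ge0$ if

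$$a_j^\top(y-f)-1=\sum_{v\text{ above }j}u_{jv}\,g_{jv}(y)\qquad\forall\,y\in\mathbb R^n,\ j\in D. \tag{7}$$

These are the usual Farkas multipliers of a disjunctive cut.

If $u_{jv}=0$ for all leaves of one subtree of $v$, we *prune* the tree: that subtree replaces the whole subtree rooted at $v$. This preserves (7) at the remaining leaves. When no further pruning is possible, the multipliers form a tree matrix $U$, with $U_{jv}=\pm u_{jv}$ according to the subtree. Certified trees are always assumed to be pruned.

**Theorem 2.3.** *The nested monoidal pair of a certified tree is valid for $S$. If all branchings are tight at a common point $y^*\in S$, then*

$$\pi(r)+\pi(y^*-f-r)=1\qquad\forall\,r\in\mathbb R^n, \tag{8}$$

*and the pair is minimal.*

*Proof.* Let $y\in S$ and $m_v:=-\lfloor g_v^-(y)\rfloor$. Then $g_v^-(y)\ge-m_v$ and $g_v^+(y)\ge m_v-1$, so (7) yields

$$A(y-f)\ge\mathbf 1-\gamma+Um. \tag{9}$$

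By (6) we have $\Phi(-\gamma)=-\Phi(0)=0$, and hence $\pi(y-f)\ge1$. The function $\pi$ is subadditive with $\pi(0)=0$ and $\pi\le\psi$, and $\psi$ is positively homogeneous. This gives (2).

At $y^*$, tightness turns (9) into an equation. Therefore $\pi(y^*-f-r)=1+\Phi(-\gamma-Ar)$, and (8) follows from (6).

Let $(\psi',\pi')\le(\psi,\pi)$ be valid. The two integer columns $r$ and $y^*-f-r$ show that $\pi'(r)+\pi'(y^*-f-r)\ge1$, so $\pi'=\pi$ by (8). A continuous column $r$ with value $\varepsilon>0$ and the integer column $y^*-f-\varepsilon r$ then give

$$\varepsilon\psi'(r)\ge1-\pi(y^*-f-\varepsilon r)=\pi(\varepsilon r).$$

For small $\varepsilon$, the right-hand side equals $\varepsilon\psi(r)$. Thus $\psi'=\psi$. □

A *split tree* is a certified tree for $S=\mathbb Z^n$ whose branchings are splits $(c_v,\kappa_v)$. If $C$ is the integer matrix with rows $c_v^\top$, then (7) says that

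$$A=UC,\qquad Af+\mathbf 1=U\kappa+\gamma. \tag{10}$$

The second equation only normalizes the rows of $U$. One may therefore choose any splits and any multipliers for which the right-hand sides of (7) are negative at $f$. After scaling and pruning, the result is a minimal pair, and nothing remains to be checked.

A *chain* is a tree in which every plus child is a leaf. Number its inner nodes $1,\dots,k-1$ from the root. Give the plus child of node $v$ the number $v$, and the remaining leaf the number $k$. For fixed $s$, the componentwise largest integer solution of the first $k-1$ rows of $Ar+Um\le s\mathbf 1$ is given recursively by

$$m_v=\Bigl\lfloor\frac{s-a_v^\top r+\sum_{w<v}u_{vw}m_w}{u_{vv}}\Bigr\rfloor .$$

Hence $\pi(r)$ is the least $s$ with $s-a_k^\top r+\sum_w u_{kw}m_w\ge0$.

We call a chain *flat* if $u_{vw}=0$ for all $w<v<k$, so that no rounding occurs inside another. The minimum in (3) is attained with $\sum_j m_j=0$. Thus (3) is the function of the flat chain with $u_{vv}=u_v$ and $u_{kv}=u_k$.

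**Example 2.4.** Let $n=1$ and $f=\frac12$. The chain with splits $(1,0)$ and $(3,1)$, and with rows $(2,0)$, $(0,2)$, $(-1,-1)$ of $U$, satisfies (10). It gives

$$\pi(r)=\min\bigl\{s: s+4r+\lfloor s/2-r\rfloor+\lfloor s/2-3r\rfloor\ge0\bigr\},$$

a minimal function with the three slopes $2$, $6$, and $-4$.

## 3 Relation to Piecewise Linear Minimal Functions

Throughout this section, $S=\mathbb Z^n$. A function is *piecewise linear* on a polytope $X$ if $X$ is a finite union of polytopes on each of which the function is affine. It is piecewise linear if this holds for every $X$. Such functions are continuous, and their breakpoints may be irrational.

We use the following description of minimal pairs.

**Theorem 3.1** (Johnson [21]; see also [6]). *A pair $(\psi,\pi)$ is minimal valid if and only if*

1. *$\pi$ is nonnegative, subadditive, zero on $\mathbb Z^n$, and satisfies $\pi(r)+\pi(-f-r)=1$ for all $r$, and*
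2. *$\psi(r)=\sup_{\varepsilon>0}\pi(\varepsilon r)/\varepsilon$ for all $r$.*

The functions with property 1 are the minimal valid functions of Gomory and Johnson. They are $\mathbb Z^n$-periodic. Each piecewise linear one belongs to exactly one minimal pair. For every minimal pair, subadditivity gives

$$\pi(r)\le L\|r\|,\qquad\text{where } L:=\sum_{i=1}^n\max\{\psi(e_i),\psi(-e_i)\}. \tag{11}$$

We also need three classical facts.

**Theorem 3.2.**

1. (Flatness theorem; see [4].) *There is a nondecreasing, polynomially bounded function $\omega$ with the following property. For every nonempty bounded convex set $K\subseteq\mathbb R^q$ without integer points, some $c\in\mathbb Z^q\setminus\{0\}$ satisfies $\sup_K c^\top z-\inf_K c^\top z\le\omega(q)$.*
2. (Lovász; see [5].) *Every nonempty open convex set $K\subseteq\mathbb R^q$ without integer points satisfies $WK\subseteq\operatorname{int}B$. Here $W\in\mathbb Z^{l\times q}$ is a suitable matrix of rank $l$, and $B\subseteq\mathbb R^l$ is a polytope with at most $2^l$ facets and no interior integer point.*
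3. (Chvátal [11].) *The integer hull of a rational polytope is obtained by successively adding finitely many Chvátal–Gomory cuts.*

For a tree of splits, let $Q_j:=\{z: g_{jv}(z)\ge0\text{ for all }v\text{ above }j\}$ be the polyhedron of leaf $j$. The first half of the next lemma is the enumeration scheme of Lenstra [24].

**Lemma 3.3.** *Let $K\subseteq\mathbb R^q$ be open, convex, and without integer points. Then there is a tree of splits with at most $(\omega(q)+3)^q$ leaves such that no $Q_j$ meets $K$. There is also a finite chain of splits such that no $Q_j$ meets $K$.*

*Proof.* By Theorem 3.2(2), it suffices to treat $\operatorname{int}B$ and to compose the splits with $W$. We therefore prove both claims for bounded convex sets $K$ without integer points. If $K$ is empty, a single leaf suffices.

By flatness, there are a primitive vector $c$ and integers $\alpha,\beta$ such that $\alpha<c^\top z<\beta$ on $K$ and $\beta-\alpha\le\omega(q)+2$. Branch successively on the splits $(c,\alpha),\dots,(c,\beta-1)$. This produces two leaves that miss $K$ and at most $\omega(q)+1$ nodes at which $c^\top z$ is fixed to an integer. A unimodular transformation identifies each of these hyperplanes with $\mathbb R^{q-1}$. The first claim follows by induction on $q$.

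For the chain, we maintain a rational polytope $P$ that contains all points of $K$ in the last leaf. Initially, $P$ is a box. A Chvátal–Gomory cut for $P$ is a split whose plus side misses $P$. By Theorem 3.2(3), we can thus extend the chain and replace $P$ by its integer hull.

If the hull is empty, we are done. Otherwise take one of its vertices $z^*$ and an integer vector $c$ that is maximized over it only at $z^*$. Since $z^*\notin K$, the split $(c,c^\top z^*-1)$ has a plus child that misses $K$. Its minus child removes $z^*$ from $P$. The number of integer points in $P$ has decreased, so repeating these steps ends the construction. □

The following lemma produces a tree from cost functions given on finitely many polytopes. It uses one integer variable for each polytope, however many columns the polytope contains.

**Lemma 3.4.** *Let $P_1,\dots,P_q\subseteq\mathbb R^n$ be nonempty polytopes and let $G_i:P_i\to\mathbb R_+$ be affine. Suppose that $b\in\mathbb R^n$ and $L>0$ satisfy*

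$$\sum_{i=1}^q t_i\,G_i(z^i)+L\Bigl\|b-\sum_{i=1}^q t_iz^i\Bigr\|\ge1\qquad\forall\,t\in\mathbb Z_+^q,\ z^i\in P_i. \tag{12}$$

*Then there are a tree matrix $U$, a matrix $A$, and $\kappa\in\mathbb Z^N$ with*

$$Ab=\mathbf 1-\gamma-U\kappa\qquad\text{and}\qquad\Phi(Ar)\le G_i(r)\quad\forall\,r\in P_i,\ i=1,\dots,q.$$

*The tree can be chosen to be a chain or, alternatively, to have at most $(\omega(q)+3)^q$ leaves. If all points $\pm e_1,\dots,\pm e_n$ occur among the $P_i$ with cost zero, then $(A,U)$ belongs to a split tree for $f=-b$.*

*Proof.* Let $L':=\max\{G_i(z)+L\|z\|: z\in P_i,\ 1\le i\le q\}$. For $(r,t)\in\mathbb R^n\times\mathbb R^q$, define

$$h(r,t):=\inf_{\lambda\ge0,\ z^i\in P_i}\ \sum_i\lambda_iG_i(z^i)+L\Bigl\|r-\sum_i\lambda_iz^i\Bigr\|+L'\|t-\lambda\|_1 .$$

Since each $G_i$ is affine on a convex set, the triples $\bigl(\sum_i\lambda_iz^i,\ \lambda,\ \sum_i\lambda_iG_i(z^i)\bigr)$ form a convex cone. Hence $h$ is sublinear, finite, and nonnegative. Moreover, $h(r,e_i)\le G_i(r)$ for $r\in P_i$.

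Let $t\in\mathbb Z^q$ and $\bar t_i:=\max\{t_i,0\}$. Replacing $\lambda$ by $\bar t$ changes the sum of the first two terms by at most $L'\|\bar t-\lambda\|_1\le L'\|t-\lambda\|_1$. Thus (12) gives $h(b,t)\ge1$. The open convex set

$$K:=\{t\in\mathbb R^q: h(b,t)<1\}$$

therefore has no integer point. Take a tree or a chain for $K$ from Lemma 3.3, with splits $(c'_v,\kappa_v)$.

For each leaf $j$, we construct a linear function $\ell_j\le h$ and multipliers $u_{jv}\ge0$ with

$$\ell_j(b,t)-1=\sum_{v\text{ above }j}u_{jv}\,g_{jv}(t)\qquad\forall\,t\in\mathbb R^q. \tag{13}$$

If $Q_j=\emptyset$, take $\ell_j=0$ and apply Farkas' lemma. Otherwise, separate the polyhedron $\{b\}\times Q_j$ from the open convex set $\{h<1\}$, which contains the origin. After scaling, the separating function satisfies $\min_{t\in Q_j}\ell_j(b,t)=1$, and $\ell_j\le1$ on $\{h<1\}$. Since $h$ is nonnegative and positively homogeneous, the latter implies $\ell_j\le h$. Linear programming duality gives (13).

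Prune the tree as in Section 2. This preserves (13) and turns chains into chains. Write the vector of the $\ell_j(r,t)$ as $Ar+A't$, and let $C'$ have the rows $c_v'^\top$. Then (13) reads

$$Ab+A't-\mathbf 1=U(C't-\kappa)-\gamma .$$

Hence $A'=UC'$ and $Ab=\mathbf 1-\gamma-U\kappa$. For $r\in P_i$, the integer vector $m=C'e_i$ yields

$$\Phi(Ar)\le\max\,(Ar+A'e_i)\le h(r,e_i)\le G_i(r).$$

For the last claim, let $e$ be a unit vector of $\mathbb R^n$. Since $\Phi(\pm Ae)\le0$, there are integer vectors with $Ae+Um\le0$ and $-Ae+Um'\le0$. Then $U(m+m')\le0$, so $m'=-m$ by Lemma 2.1, and $Ae=Um'$. Thus $A=UC$ for an integer matrix $C$, and (10) holds with $f=-b$. □

The next lemma shows that limits of mixed-integer formulations of bounded size remain polyhedral. No bound on their coefficients is needed.

**Lemma 3.5.** *Let $R_1,R_2,\dots\subseteq\mathbb R^p\times\mathbb R^l$ be polytopes, each defined by at most $H$ inequalities. Suppose that their projections $Y_i$ to $\mathbb R^p$ lie in a fixed bounded set and that the sets*

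$$X_i:=\{z:(z,m)\in R_i\text{ for some }m\in\mathbb Z^l\}$$

*are nonempty. Then a subsequence of $(X_i)$ converges in the Hausdorff metric to a finite union of polytopes.*

*Proof.* Each $Y_i$ has at most $2^H$ vertices. After passing to a subsequence, the $Y_i$ converge to a polytope $Y$. This settles the case $l=0$, and we proceed by induction on $l$.

Let $w_i$ be the lattice width of the projection of $R_i$ to $\mathbb R^l$, that is, the infimum of its widths along nonzero integer vectors. We may assume that $(w_i)$ either tends to infinity or is bounded.

In the first case, let $\varepsilon_i:=(\omega(l)+1)/w_i$. For large $i$ and any $\xi\in R_i$, the set $\xi+\varepsilon_i(R_i-\xi)$ lies in $R_i$. By flatness, it contains a point whose last $l$ coordinates are integers. Every point of $Y_i$ is therefore within $\varepsilon_i\operatorname{diam}Y_i$ of $X_i\subseteq Y_i$. Hence $X_i\to Y$.

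In the second case, the relevant points of $R_i$ lie on a bounded number of hyperplanes $c_i^\top m=\kappa$, with $c_i$ primitive and $\kappa\in\mathbb Z$. After a unimodular change of $m$, the set $X_i$ is a union of boundedly many sets of the same kind with $l-1$ integer variables. Pass to a subsequence on which the number of nonempty parts is constant, and apply the induction hypothesis to the parts in turn. Hausdorff limits commute with finite unions, which completes the proof. □

We call (2) a *$k$-term cut* if there are at most $k$ linear inequalities in $(y,x_I)$ with the following two properties. Every point of $\mathbb Z^n\times\mathbb Z^I$ satisfies one of them. Each of them implies (2) on the linear relaxation $y=f+\sum_\nu r^\nu x_\nu$, $x\ge0$.

**Theorem 3.6.** *Let $S=\mathbb Z^n$ and $f\in\mathbb R^n\setminus\mathbb Z^n$. For $\psi,\pi:\mathbb R^n\to\mathbb R$, the following are equivalent.*

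- **(a)** *The pair $(\psi,\pi)$ is minimal valid, and $\pi$ is piecewise linear.*
- **(b)** *It is the nested monoidal pair of a split tree that is a chain.*
- **(c)** *It is the nested monoidal pair of a split tree.*
- **(d)** *It is minimal valid, and there is a $k$ such that every cut (2) that it generates is a $k$-term cut.*

*If $\pi$ has $q$ pieces on $[0,1]^n$, then the number of leaves in (c) and the number $k$ in (d) can be bounded by $(n+q)^{O(n+q)}$.*

*Proof.* (a) ⇒ (b). Apply Lemma 3.4 to the $q$ pieces of $\pi$ on $[0,1]^n$ and the $2n$ points $\pm e_i$. Take $\pi$ as the cost function, $b=-f$, and $L$ from (11). Condition (12) holds because

$$1=\pi(b)\le\sum_it_i\,\pi(z^i)+\pi\Bigl(b-\sum_it_iz^i\Bigr).$$

We obtain a split tree that is a chain and whose pair $(\psi',\pi')$ satisfies $\pi'\le\pi$ on $[0,1]^n$. This pair is minimal by Theorem 2.3. Both functions are periodic, so $\pi'\le\pi$ everywhere. Both satisfy the symmetry condition of Theorem 3.1, so $\pi'=\pi$. The same theorem then gives $\psi'=\psi$.

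The other choice of tree in Lemma 3.4 gives (c) with the stated number of leaves.

(b) ⇒ (c) is trivial.

(c) ⇒ (d). Minimality is Theorem 2.3. For $\nu\in I$, let $m^\nu$ attain the minimum in $\Phi(Ar^\nu)$, and put

$$w:=Cy-\kappa+\sum_{\nu\in I}m^\nu x_\nu .$$

If $(y,x_I)$ is integer, so is $w$. Since $\Phi(-\gamma)=0$, one of the $|D|$ inequalities $(Uw-\gamma)_j\ge0$ then holds. On the linear relaxation, (10) gives

$$Uw-\gamma=\sum_{\nu\in I}(Ar^\nu+Um^\nu)\,x_\nu+\sum_{\nu\in J}Ar^\nu x_\nu-\mathbf 1 .$$

Each of these inequalities therefore implies (2), and we can take $k=|D|$.

(d) ⇒ (a). For a positive integer $i$, let $\Gamma_i:=\frac1i\mathbb Z^n\cap[0,1]^n$. Consider (1) with the integer columns $r$ and $-f-r$ for all $r\in\Gamma_i$, and the continuous columns $\pm e_1,\dots,\pm e_n$. Let $\delta_\nu\ge0$ be the coefficients of (2), and take a disjunction with at most $k$ terms for this cut.

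The set $K$ of points $(y,x_I)$ that satisfy no term is open and convex, and it has no integer point. Put $\rho^\nu:=(r^\nu,e_\nu)$ for $\nu\in I$ and $\rho^\nu:=(r^\nu,0)$ for $\nu\in J$. A point of the relaxation that violates the cut satisfies no term. Hence

$$(f,0)+s\rho^\nu\in K\qquad\text{whenever } s\ge0\text{ and }s\delta_\nu<1. \tag{14}$$

Take $W$ and $B\subseteq\mathbb R^l$ for $K$ from Theorem 3.2(2). The set $K$ is invariant under a subspace of codimension at most $k$. Since $WK$ is bounded, $W$ vanishes on this subspace, so $l\le k$.

Let $\beta$ be the gauge of $B-W(f,0)$. It is a maximum of at most $2^k$ linear functions, and (14) gives $\beta(W\rho^\nu)\le\delta_\nu$. Define the subadditive function

$$\varphi_i(r):=\min_{m\in\mathbb Z^l}\beta\bigl(W(r,0)+m\bigr).$$

It has three properties:

- $\varphi_i(-f)\ge1$, because $B$ has no interior integer point;
- $\varphi_i(r^\nu)\le\pi(r^\nu)$ for $\nu\in I$, by the choice $m=W(0,e_\nu)$;
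- $\varphi_i(r)\le L\|r\|$, by the choice $m=0$ and the bounds for the continuous columns.

For $r\in\Gamma_i$, we conclude that

$$1\le\varphi_i(r)+\varphi_i(-f-r)\le\pi(r)+\pi(-f-r)=1,$$

so $\varphi_i=\pi$ on $\Gamma_i$. By subadditivity, both functions are $L$-Lipschitz. Therefore $\varphi_i\to\pi$ uniformly on $[0,1]^n$.

It follows that the sets $X_i:=\{(r,s): r\in[0,1]^n,\ \varphi_i(r)\le s\le2\}$ converge to the corresponding set $X$ for $\pi$. Each $X_i$ has the form required in Lemma 3.5, with the polytope

$$\{(r,s,m): r\in[0,1]^n,\ \beta(W(r,0)+m)\le s\le2\}.$$

This polytope has at most $2^k+2n+1$ inequalities, and $l$ is constant along a subsequence. Hence $X$ is a finite union of polytopes.

The lower boundaries of these polytopes supply finitely many distinct affine functions, one of which agrees with $\pi$ at each point of the cube. Subdivide the cube by the hyperplanes on which two of these functions coincide. By continuity, $\pi$ equals a single one of them on each full-dimensional cell. Thus $\pi$ is piecewise linear on the cube, and by periodicity everywhere. □

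Recall that a valid function is *extreme* if it is not the average of two distinct nonnegative valid functions. Basu et al. [8] proved that a piecewise linear minimal valid function on $\mathbb R^l$ is extreme if it has at most $l+1$ gradients and does not factor through a linear map to a space of lower dimension. By Theorem 3.6, this seemingly narrow class accounts for all piecewise linear minimal functions, once we may take integer combinations of the rows.

**Corollary 3.7.** *Every piecewise linear minimal valid function has the form $\pi(r)=\tilde\pi(Cr)$ with an integer matrix $C$. Here $\tilde\pi$ is an extreme function for the point $Cf$, and it is the trivial lifting of the gauge of a lattice-free simplex.*

*Proof.* Take a split tree for $\pi$ and let

$$\tilde\pi(w):=\Phi(Uw)=\min_{m\in\mathbb Z^N}\max\,\bigl(U(w+m)\bigr).$$

By (10), $\tilde\pi$ is the function of the split tree in $\mathbb R^N$ with splits $(e_v,\kappa_v)$ and point $Cf$. It is therefore minimal and piecewise linear. By Lemma 2.1, $\{w:U(w-Cf)\le\mathbf 1\}$ is a simplex. It is lattice-free by validity, and the formula above is its trivial lifting. The gradients of $\tilde\pi$ are among the $|N|+1$ rows of $U$. Finally, $\tilde\pi$ vanishes only on $\mathbb Z^N$, so it does not factor through a space of lower dimension. □

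We do not know whether the bound in Theorem 3.6 can be made polynomial in $n+q$.

## 4 Comparison with Flat Strengthening

Nesting can improve a coefficient of (3) by an arbitrarily large factor, even for four terms.

**Example 4.1.** Let $S=\{0,1\}^2$, $f=(\frac12,\frac12)$, and $0<\varepsilon<\frac12$. Branch on $y_1$ and then on $y_2$. The multipliers $2-2\varepsilon$ and $2\varepsilon$ certify the four rows $\pm(2-2\varepsilon,\,2\varepsilon)$ and $\pm(2\varepsilon,\,2\varepsilon-2)$. For $r=(0,\frac12)$, formula (3) with the best bounds $u_j=2$ gives $1-\varepsilon$. In (5), take $m_v=-1$ at the minus child of the root and $m_v=0$ elsewhere. This gives $\pi(r)\le\varepsilon$.

A gap remains if we use all flat chains of splits at once, with any number of terms. They include the Gomory mixed-integer cuts of all integer combinations of the rows.

**Theorem 4.2.** *For every $n$ there is a feasible instance of (1) with $S=\mathbb Z^n$, $J=\emptyset$, and $8n$ columns such that the following holds. The cut of a single split tree implies $\sum_\nu x_\nu\ge n/8$. However, some $x\ge0$ with $\sum_\nu x_\nu=16$ satisfies the cuts of all split trees that are flat chains.*

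*Proof.* Draw the columns independently and uniformly from $\{0,\frac12\}^n$. Fix $c\in\mathbb Z^n\setminus2\mathbb Z^n$. By Hoeffding's inequality, the probability that fewer than $2n$ columns have $c^\top r^\nu\notin\mathbb Z$ is at most $e^{-n}$. Only the class of $c$ modulo $2$ matters. We can therefore fix columns such that every such $c$ has at least $2n$ of them. In particular, the columns generate $\frac12\mathbb Z^n/\mathbb Z^n$.

There are at most $(64e)^{n/8}<2^n$ sets of at most $n/8$ columns. Choose $f\in\{0,\frac12\}^n$ that is not congruent to the sum of any such set. The instance is feasible, and all its solutions satisfy $\sum_\nu x_\nu>n/8$.

Apply Lemma 3.4 to the columns with cost $8/n$ and the points $\pm e_i$ with cost zero, using $b=-f$ and $L=2$. In (12), either the norm is at least $\frac12$ or $t$ describes a solution, so the condition holds. We obtain a split tree with $\pi(r^\nu)\le8/n$ for all $\nu$.

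Now let $\pi$ belong to a flat chain with $k$ leaves. Evaluating (7) at $f$ shows that $\theta_v:=-g_v^+(f)=1/u_{vv}$ is a positive multiple of $\frac12$, and that $\sum_vu_{kv}(1-\theta_v)=1$. Let $E:=\{v:\theta_v=\frac12\}$ and $\eta:=\sum_{v\in E}u_{kv}$. Then

$$\sum_{v\notin E}u_{kv}(\theta_v-1)=\frac\eta2-1,$$

and in particular $\eta\ge2$. For a column $r$, let $\eta(r)$ be the sum of $u_{kv}$ over all $v\in E$ with $c_v^\top r\notin\mathbb Z$. We claim that $s:=\pi(r)\ge\eta(r)/(4\eta)$.

This is clear if $s>\frac14$, so let $0\le s\le\frac14$. For a minimizer $m$, the half-integral vector $w=Cr+m$ satisfies $w_v\le s\theta_v$ for all $v$, and $\sum_vu_{kv}w_v\ge-s$. If $\theta_v<2$, then $w_v<\frac12$ and hence $w_v\le0$. It follows that $w_v\le2s(\theta_v-1)$ for all $v\notin E$. For $v\in E$ we have $w_v\le0$, and $w_v\le-\frac12$ if $c_v^\top r\notin\mathbb Z$. Therefore

$$-s\le-\frac{\eta(r)}2+s(\eta-2),$$

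which proves the claim.

For $v\in E$ we have $c_v^\top f\notin\mathbb Z$, so $c_v\notin2\mathbb Z^n$. Hence $\sum_\nu\eta(r^\nu)\ge2n\eta$, and $\sum_\nu\pi(r^\nu)\ge n/2$. Thus $x=\frac2n\mathbf 1$ satisfies the cut. □

## 5 General Disjunctions and Complementarity Constraints

For sets $S$ other than $\mathbb Z^n$, minimal functions need not be periodic or symmetric. The normal form nevertheless persists on bounded sets, because one additional coordinate restores the symmetry.

**Theorem 5.1.** *Let $F:\mathbb R^n\to\mathbb R$ be subadditive with $F(0)=0$. Suppose that $F$ is piecewise linear on a polytope $X$ that has the origin in its interior. Then there are a chain with tree matrix $U$ and a matrix $A$ such that $F(r)=\Phi(Ar)$ for all $r\in X$.*

*Proof.* A bound $F(r)\le L\|r\|$ holds near the origin, and hence everywhere by subadditivity. The function $r\mapsto\lim_{k\to\infty}F(kr)/k$ is therefore finite, sublinear, and at most $F$. Consequently, $F$ has a linear minorant.

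The functions $\Phi(Ar)$ are closed under adding a linear function and under positive scaling. We may thus assume that $F\ge0$ everywhere, that $F\le1$ on $X$, and that $F(r)\le L\|r\|$ with $L\ge1$.

We apply Lemma 3.4 in $\mathbb R^{n+1}$ with $b=(0,1)$. For each piece $P$ of $F$ on $X$, take two polytopes:

- $P\times\{0\}$, with cost $F(z)$ at $(z,0)$;
- $(-P)\times\{1\}$, with cost $1-F(z)$ at $(-z,1)$.

We verify (12). If the multiplicities of the polytopes of the second kind do not sum to one, then the norm is at least one. Otherwise exactly one point $(-z,1)$ is used, and (12) reads

$$F(z)\le\sum_it_iF(z^i)+L\Bigl\|z-\sum_it_iz^i\Bigr\|,$$

where the sums run over the polytopes of the first kind. This holds by subadditivity.

The lemma gives a chain and a matrix $\tilde A$ with $\Phi(\tilde Ab)=1+\Phi(-\gamma)=1$. For $r\in X$,

$$1\le\Phi\bigl(\tilde A(r,0)\bigr)+\Phi\bigl(\tilde A(-r,1)\bigr)\le F(r)+\bigl(1-F(r)\bigr)=1 .$$

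Hence $\Phi(\tilde A(r,0))=F(r)$. Let $A$ consist of the first $n$ columns of $\tilde A$. □

For general $S$, every minimal pair has a sublinear $\psi$ and a subadditive $\pi$ with $\pi(0)=0$ and $\pi\le\psi$; see Yıldız and Cornuéjols [25]. The next result therefore covers all minimal pairs with piecewise linear $\pi$.

**Corollary 5.2.** *Let $S$ be bounded, for example a set given by complementarity constraints and variable bounds. Let $(\psi,\pi)$ be a valid pair with the properties just listed and with $\pi$ piecewise linear. For every bounded set $X\subseteq\mathbb R^n$, there is a valid nested monoidal pair $(\psi',\pi')$ with $\psi'\le\psi$ everywhere and $\pi'=\pi$ on $X$.*

*Proof.* Enlarge $X$ to a polytope that contains $S-f$ and a neighborhood of the origin, and apply Theorem 5.1 to $\pi$. For $y\in S$ we get $\pi'(y-f)=\pi(y-f)\ge1$. Validity follows as in the proof of Theorem 2.3. For each $r$ and small $\varepsilon>0$, we have $\psi'(r)=\pi(\varepsilon r)/\varepsilon\le\psi(r)$. □

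The chain in this corollary branches on the auxiliary integer variables of Lemma 3.4, not on the complementarity constraints. It would be useful to know which minimal pairs can already be obtained from Theorem 2.3 by branching on the complementarity constraints alone.
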